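\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\dist}{\operatorname{dist}}

\title[The composition theorem by rounding]{Can the composition theorem for forward stability be proved by rounding alone?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Beltr\'an, Noferini, and Vannieuwenhoven showed that forward stable algorithms for compatible amenable functions $g$ and $h$ compose to a forward stable algorithm for $g\circ h$. We give a short, finite proof in their model: coordinatewise relative error, binary arithmetic with unbounded exponents, and inputs rounded to nearest. One observation about two consecutive precisions replaces geodesics and the mean value inequality.
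\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Numerical software is built by handing the output of one routine to the next. A routine is \emph{forward stable} if its error is at most a modest multiple of the unit roundoff times one plus the condition number of its problem. Two such routines can form an unstable pair, since the second may amplify the error of the first far more than the overall problem warrants.

Beltr\'an, Noferini, and Vannieuwenhoven \cite{BNV} found two conditions on the underlying functions that rule this out. This note gives a simpler proof of their main result, \cite[Theorem 5.8]{BNV}, which reads informally as follows.\footnote{All numbering and comparisons refer to the arXiv version of \cite{BNV} from September 2021.}

\begin{corollary}[Informal version of Theorem \ref{th:composition}]
In the floating-point model and the relative error metric of \cite{BNV}, a forward stable algorithm for $h$ followed by one for $g$ is forward stable for $f=g\circ h$, provided that:
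\begin{itemize}
\item around each point $y$ of its domain, $g$ is defined and not much worse conditioned than at $y$, on a ball of radius comparable to $1/(1+\kappa(g,y))$ (\emph{amenability} of $g$); and
\item $(1+\kappa(g,h(x)))(1+\kappa(h,x))$ is not much larger than $1+\kappa(f,x)$, nor the intermediate dimension than the other two (\emph{compatibility}).
\end{itemize}
Here $\kappa$ is the condition number, and polynomial losses in the dimensions are allowed.
\end{corollary}

\subsection{Why does rounding suffice?}
The difficulty is to show that $g$ has nearly the same value at the exact intermediate result $y$ and at the computed one $z$. This looks like a task for calculus, but the stable algorithm for $g$ already contains the answer:
\begin{enumerate}
\item An algorithm cannot tell apart two inputs that round alike. If it is accurate at both, then $g$ has nearly the same value at both.
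\item Two close numbers that round differently straddle a midpoint of the floating-point grid. With one more bit, this midpoint is itself a floating-point number, and both numbers round to it.
\item Choosing coordinate by coordinate, we obtain a point $w$ that rounds like $y$ in one precision and like $z$ in the next. Hence $g(y)\approx g(w)\approx g(z)$.
\end{enumerate}

\subsection{Outline and contributions}
Section \ref{sec:earlier} reviews the original proof and related ideas. Sections \ref{sec:cond} and \ref{sec:stab} recall the setting of \cite{BNV} and state our only auxiliary result, Lemma \ref{lem:round}, whose proof takes a few lines in Appendix \ref{app}. The theorem is proved in Section \ref{sec:main}. The statement and the definitions are due to \cite{BNV}; our contribution is the proof, which uses no result of that paper.

\section{The approach of Beltr\'an, Noferini, and Vannieuwenhoven}\label{sec:earlier}

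First-order rules for the stability of a composition were given by Deuflhard and Hohmann \cite[Chapter 2]{DH} for forward errors and by Bornemann \cite{Bornemann} for backward errors. The theorem of \cite{BNV} has no higher-order remainder. Its original proof is the only one we know of; the later paper \cite{Beltran} quotes the theorem and develops tests for its hypotheses.

With $y=h(x)$ and $z$ the computed value of $h(x)$, that proof splits the error into the error of the second algorithm at $z$ and the propagated error $\dist(g(z),g(y))$. Amenability controls the condition number of $g$ near $y$, and compatibility controls the product of condition numbers that arises. We use the two hypotheses for the same purposes. The difference lies in the propagated error. Because the condition number is an infinitesimal quantity, \cite{BNV} needs two analytic tools to bound it:
\begin{itemize}
\item a minimizing geodesic from $y$ to $z$, obtained from the Hopf--Rinow theorem; and
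\item a mean value inequality along this geodesic for maps that need not be differentiable \cite[Lemma 3.4]{BNV}, proved by a continuity and supremum argument.
\end{itemize}
Logarithmic coordinates would make the geodesic explicit, but the second tool would still be needed. The proof below uses neither. It involves no curve and no limit, and it looks at $g$ only at three points.

Its ingredients have precedents. That an algorithm reading finitely many digits gives a modulus of continuity for the function it computes is a basic principle of computable analysis; see Ko and Friedman \cite{KF}. Fitting every short interval into a cell of one of two staggered grids is the idea of the one-third trick in harmonic analysis; see Mei \cite{Mei}. That midpoints become representable with one more bit is familiar from the study of double rounding \cite{Handbook}. We have not seen these ideas applied to the composition theorem.

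\section{Relative error and the condition number}\label{sec:cond}

For $s,s'\in\R$, let $\dist(s,s')=|\log(s/s')|$ if $ss'>0$, let $\dist(0,0)=0$, and let $\dist(s,s')=\infty$ otherwise. For $y,z\in\R^n$, put
\[
\dist(y,z)^2=\sum_{i=1}^n\dist(y_i,z_i)^2.
\]
This is the closed form, given in \cite[Section 3]{BNV}, of the coordinatewise relative error metric of Pryce \cite{Pryce}.

\begin{definition}[Condition number \cite{Rice}]\label{def:cond}
For $\phi:S\subseteq\R^m\to\R^n$ and $x\in S$, set
\[
\kappa(\phi,x)=\limsup_{S\ni x'\to x}\frac{\dist(\phi(x),\phi(x'))}{\dist(x,x')},
\qquad \tk(\phi,x)=1+\kappa(\phi,x),
\]
where $x'\ne x$ tends to $x$ in the above metric, and $\kappa(\phi,x)=0$ if $x$ is isolated.
\end{definition}

All that we shall use of this definition is that $\tk$ takes values in $[1,\infty]$.

\section{Algorithms and their stability}\label{sec:stab}

\subsection{Rounding}
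The arithmetic of \cite[Section 4.1 and Appendix B.2]{BNV} is binary, with an unbounded exponent range. For a unit roundoff $v=2^{-t}$ with integer $t\geq3$, the floating-point numbers are
\[
\F_v=\{0\}\cup\{\pm N2^e : N,e\in\Z,\ 2^{t-1}\leq N<2^t\}.
\]
The map $\fl_v$ sends each coordinate of a vector to a nearest element of $\F_v$, with any fixed rule for ties. Roundoffs $u<\frac14$ that are not powers of $2$ may also be admitted; we need to know nothing about their number systems.

\begin{lemma}\label{lem:round}
Let $v\leq\frac18$ be a power of $2$, and let $y,z\in\R^n$ satisfy $\dist(y,z)\leq v/5$. Then there is $w\in\R^n$, with $w_i\in\{y_i,z_i\}$ for all $i$, such that
\[
\fl_v(w)=\fl_v(y)\quad\text{and}\quad\fl_{v/2}(w)=\fl_{v/2}(z).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

For example, take $v=\frac18$, $y=(1.12,1.06)$, and $z=(1.13,1.07)$. These vectors round differently with three bits and also with four. The point $w=(1.12,1.07)$ rounds like $y$ to $(1,1)$ with three bits, and like $z$ to $(1.125,1.125)$ with four.

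\subsection{Numerical algorithms}
An algorithm $\hat\phi$ is a Blum--Shub--Smale machine, and $\hat\phi^u(x)$ is its output, if any, when it is run on $x$ with unit roundoff $u$. By definition, such a run begins by replacing $x$ with $\fl_u(x)$; see \cite[Definition B.1]{BNV} or \cite[Definition 1.1]{Beltran}. Therefore, whenever the outputs exist,
\begin{equation}\tag{R}\label{eq:R}
\fl_u(x)=\fl_u(x')\quad\Rightarrow\quad\hat\phi^u(x)=\hat\phi^u(x').
\end{equation}
No other feature of the machine model will be needed.

\subsection{Forward stability}
A \emph{scalable function} $\phi$ is a finite or countable family of maps $S_k\to\R^{n_k}$ with $S_k\subseteq\R^{m_k}$. Its \emph{size} at index $k$ is $M_k^\phi=\max(m_k,n_k)$. The definitions below remain satisfied when their polynomials are enlarged, so we take all polynomials to have nonnegative coefficients and constant term at least $5$.

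\begin{definition}[Forward stability]\label{def:fs}
An algorithm $\hat\phi$ is \emph{forward stable} for $\phi$ if there is a \emph{stability polynomial} $a$ such that, for all $k$, $x\in S_k$, and $\epsilon\in(0,1]$,
\[
0<u\leq\frac{\epsilon}{a(M^\phi_k)\,\tk(\phi,x)}
\quad\Rightarrow\quad
\hat\phi^u(x)\text{ exists and }\dist(\hat\phi^u(x),\phi(x))\leq\epsilon.
\]
\end{definition}

This is the second form of \cite[Definition 4.5]{BNV}. The first form bounds the error by $a(M_k^\phi)\tk(\phi,x)u$ whenever this number is at most $1$. Taking that number as $\epsilon$ shows that the two agree.

\section{Composing algorithms for amenable problems}\label{sec:main}

Throughout this section, $h$ and $g$ are scalable functions given by maps
\[
S_k\xrightarrow{\ h\ }T_k\xrightarrow{\ g\ }\R^{p_k},
\qquad S_k\subseteq\R^{m_k},\quad T_k\subseteq\R^{n_k}.
\]
We write $f=g\circ h$ and $M_k=M_k^f=\max(m_k,p_k)$.

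\subsection{The two hypotheses}
The following are Definitions 5.1 and 5.6 of \cite{BNV}.

\begin{definition}[Amenability]\label{def:amenable}
The function $g$ is \emph{amenable} if there is a polynomial $a$ such that, for all $k$, $y\in T_k$, and $y'\in\R^{n_k}$,
\[
\dist(y,y')\leq\frac{1}{a(M^g_k)\,\tk(g,y)}
\quad\Rightarrow\quad
y'\in T_k\ \text{ and }\ \tk(g,y')\leq a(M^g_k)\,\tk(g,y).
\]
\end{definition}

\begin{definition}[Compatibility]\label{def:compatible}
The functions $g$ and $h$ are \emph{compatible} if there are polynomials $b$ and $c$ such that, for all $k$ and $x\in S_k$, we have $n_k\leq b(M_k)$ and
\begin{equation}\tag{C}\label{eq:C}
\tk(g,h(x))\,\tk(h,x)\leq c(M_k)\,\tk(f,x).
\end{equation}
\end{definition}

\subsection{The composition theorem}

\begin{theorem}[Beltr\'an, Noferini, and Vannieuwenhoven]\label{th:composition}
Suppose that $g$ and $h$ are compatible and that $g$ is amenable. If $\hat g$ and $\hat h$ are forward stable algorithms for $g$ and $h$, then $\hat g^u\circ\hat h^u$ is forward stable for $f=g\circ h$.
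\end{theorem}

\begin{proof}
The sizes of $g$ and $h$ are at most $M_k+b(M_k)$. Hence there is one polynomial $a$ such that $\alpha=a(M_k)$ can serve as the constant in the amenability of $g$, in the stability of $\hat g$ and $\hat h$, and in \eqref{eq:C}. We show that $50a^4$ is a stability polynomial for the composition.

Let $x\in S_k$, $\epsilon\in(0,1]$, and $0<u\leq\epsilon/(50\alpha^4\tk(f,x))$. Put $y=h(x)$ and $L=\alpha\tk(g,y)$. Since $u>0$, the number $\tk(f,x)$ is finite, and by compatibility so are $L$ and $\tk(h,x)$. Let $v$ be the power of $2$ with
\[
\frac{\epsilon}{10\alpha L}<v\leq\frac{\epsilon}{5\alpha L}.
\]
Then $v\leq\frac18$, and
\[
\alpha\,\tk(h,x)\,u
\leq\frac{\epsilon\,\tk(h,x)}{50\alpha^3\,\tk(f,x)}
\stackrel{\eqref{eq:C}}{\leq}\frac{\epsilon}{50\alpha L}<\frac v5.
\]
Thus $u\leq v$, and by the stability of $\hat h$ the output $z=\hat h^u(x)$ exists and satisfies $\dist(y,z)\leq v/5$. Take $w$ from Lemma \ref{lem:round}.

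We have $\dist(y,w)\leq\dist(y,z)\leq1/L$. By amenability, $y$, $w$, and $z$ lie in $T_k$, and $\tk(g,\cdot)\leq L$ at each of them. At these three points, therefore, $\hat g$ halts with error at most $\epsilon/5$ for every unit roundoff that does not exceed $v$. Writing $\approx$ for ``is within distance $\epsilon/5$ of'', we get
\[
g(y)\approx\hat g^{v}(y)\stackrel{\eqref{eq:R}}{=}\hat g^{v}(w)
\approx g(w)
\approx\hat g^{v/2}(w)\stackrel{\eqref{eq:R}}{=}\hat g^{v/2}(z)
\approx g(z)\approx\hat g^{u}(z).
\]
The sign $\approx$ occurs five times, so $\dist(f(x),\hat g^u(\hat h^u(x)))\leq\epsilon$.
\end{proof}

\begin{remark}
The statement in \cite{BNV} also assumes that $h$ is amenable. Neither the original proof nor this one uses that assumption.
\end{remark}

\begin{remark}\label{rmk:weights}
Since the formula for $\kappa$ was never used, Theorem \ref{th:composition} and its proof remain valid if $\tk(g,\cdot)$, $\tk(h,\cdot)$, and $\tk(f,\cdot)$ are replaced, throughout Definitions \ref{def:fs}, \ref{def:amenable}, and \ref{def:compatible}, by any three functions with values in $[1,\infty]$. These need not be upper bounds for the condition numbers, as a mean value argument would require.
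\end{remark}

\section{Conclusions}

In the model of \cite{BNV}, the composition theorem follows from one fact about binary digits and a chain of five error bounds. The stable algorithm for $g$, run in thought at two coarser precisions, supplies the perturbation bound that was previously obtained by analysis.

The original proof keeps two advantages, neither of which affects the statement of the theorem. It gives a smaller stability polynomial, at most $2a^3$ in our notation instead of $50a^4$. It also treats the algorithms as black boxes, so it carries over to other models, such as those with directed rounding or unrounded inputs, for which we make no claim.

\appendix
\section{Proof of Lemma \ref{lem:round}}\label{app}

Write $v=2^{-t}$ and fix a coordinate $i$. If $\fl_v(y_i)=\fl_v(z_i)$, take $w_i=z_i$. Otherwise take $w_i=y_i$; we must then show that $\fl_{v/2}(y_i)=\fl_{v/2}(z_i)$.

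Being distinct and at finite distance, $y_i$ and $z_i$ are nonzero and have the same sign, say positive (the negative case is the mirror image). As they round differently in $\F_v$, the closed interval between them contains the midpoint $q$ of two consecutive elements of $\F_v$. Thus $q=N2^e$ with $N$ odd and $2^t<N<2^{t+1}$. This shows that $q\in\F_{v/2}$, where its neighbors are $q\pm2^e$. For $s\in\{y_i,z_i\}$ we have $\dist(s,q)\leq v/5$, whence
\[
|s-q|\leq\bigl(\exp(v/5)-1\bigr)\,q<\frac v4\,q<2^{e-1}.
\]
So $q$ is the unique nearest element of $\F_{v/2}$ to both $y_i$ and $z_i$.\qed

\end{document}
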